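# Real-Time Bidding with Side Information: Minimax Regret with a Dimension-Free Leading Term

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser with budget $B$ takes part in $T$ second-price auctions. The expected utility of an impression is an unknown linear function of a $d$-dimensional context, and utilities and prices are seen only after a win. Flajolet and Jaillet proved a regret bound $\tilde O(d\sqrt T)$ when $B$ is proportional to $T$, prices have a bounded density, and two further conditions hold. They conjectured that the factor $d$ is necessary. We show that the leading term need not depend on $d$ at all. For every budget, a deterministic algorithm has regret
$$O(\sqrt{\mathrm{OPT}})+\tilde O\big(\min\{\sqrt{d\cdot \mathrm{OPT}},\,(\bar L d^2T)^{1/3}\}+d\big),$$
where $\mathrm{OPT}\le T$ is the optimal expected utility and $\bar L\le\infty$ bounds the price density. Neither quantity is known to the algorithm. A lower bound matches this rate jointly in $B$, $T$, $d$ and $\bar L$ up to logarithmic factors. In the original setting the minimax regret is $\tilde\Theta(\sqrt T+d^{2/3}T^{1/3})$, and it is $\Theta(\sqrt T)$ when $d\le T^{1/4}/\ln^2T$.

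## 1 Introduction

An advertiser who buys impressions on an ad exchange has two things to learn. The first is the worth of an impression, given the features of the user and the page. The second is the worth of money, which determines how far bids must be shaded for the budget to last. The two tasks interfere: the shading decides which impressions are observed, and the estimated utilities decide how fast the budget is spent. Existing guarantees multiply the costs of the two tasks. We show that the costs add, and that the first is of lower order when prices are dispersed.

### 1.1 Problem statement and contributions

We use the model of Flajolet and Jaillet [14]. The triples $(x_t,v_t,p_t)$, $t\le T$, are independent copies of $(X,V,P)\sim\nu$, where $\nu$ is unknown. The context satisfies $X\in\mathbb R^d$ and $\|X\|_\infty\le1$, the utility $V$ lies in $[0,1]$, and the market price $P$ lies in $(0,1]$.

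After seeing $x_t$, the advertiser bids $b_t\in[0,1]$. Let $a_t=\mathbb 1_{b_t\ge p_t}$. The reward is $a_tv_t$, the cost is $c_t=a_tp_t$, and $(v_t,p_t)$ is revealed only if $a_t=1$. Let $\tau^*$ be the first round at which the total cost exceeds $B>0$, or $T+1$ if there is none. The regret is
$$R_{B,T}=\mathrm{OPT}-\mathbb E\Big[\sum_{t<\tau^*}a_tv_t\Big],$$
where $\mathrm{OPT}$ is the best expected reward of a non-anticipating strategy that knows $\nu$. The following assumption is in force throughout.

**Assumption 1.** *Given $X$, the variables $V$ and $P$ are independent, and $\mathbb E[V\mid X]=\mu(X):=X^\top\theta_*$ for some $\theta_*$ with $\|\theta_*\|_\infty\le1$.*

Discarding a null set, we take $\mu(x)\in[0,1]$ for every context. The main result of [14], Theorem 4 there, is
$$R_{B,T}=\tilde O\Big(d\cdot\frac{\bar L\cdot\mathbb E[1/\mu(X)]}{r^2}\cdot\sqrt T\Big).\tag{1}$$
It requires four more conditions: (a) $B/T$ is a constant; (b) $P\ge r$ for a known $r>0$; (c) $\mathbb E[1/\mu(X)]<\infty$; and (d) given $X$, the price has a continuous density bounded by $\bar L$.

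**Contributions.** Let $D=d\ln(2T)\ln(2dT)$. We give an algorithm that uses $O(d^2)$ operations per round and satisfies, under Assumption 1 alone,
$$R_{B,T}=O\Big(\sqrt{\mathrm{OPT}}+\min\big\{\sqrt{D\cdot\mathrm{OPT}},\ (\bar LD^2T)^{1/3}\big\}+D\ln(2T)\Big).\tag{2}$$
The implied constant is universal, and $\bar L=\infty$ if the conditional price density is unbounded or does not exist.

- Under (d) alone, the rate $\tilde O(d\sqrt T)$ in (1) becomes $O(\sqrt T)+\tilde O(\bar L^{1/3}d^{2/3}T^{1/3})$. The leading term is free of the dimension, of logarithms and of all distributional constants. This disproves the conjecture in [14, Section 4] that linear dependence on $d$ is optimal.
- With none of (a)–(d), the regret is $\tilde O(\sqrt{d\cdot\mathrm{OPT}})$.
- The rate (2) is optimal up to logarithmic factors, even under (b)–(d). The term $\sqrt{\mathrm{OPT}}$ is necessary even if $\theta_*$ is known.

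### 1.2 Literature review

Budgeted bidding is an instance of bandits with knapsacks. With $K$ arms and no contexts, Badanidiyuru et al. [9] obtain regret $\tilde O(\sqrt{K\cdot\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B})$. For linear rewards and costs and large enough budgets, Agrawal and Devanur [4] obtain $\tilde O((1+\mathrm{OPT}/B)d\sqrt T)$. Reductions to regression [15, 17] give order $\sqrt{KdT}$ in linear models, times a budget-dependent factor, and Chzhen et al. [13] treat smaller budgets. In these bounds the complexity of the reward model multiplies the square-root term. Xu [20] obtains polylogarithmic regret in a structured model with known, fixed consumptions.

Among auction models, Weed et al. [18] and Achddou et al. [2] study unknown values without contexts or budgets. They exploit the fact that a bounded price density makes a bidding error quadratically cheap, and so do we. The closest recent results concern linear treatment effects. Wen et al. [19] prove the rate $\tilde\Theta(\sqrt{dT})$ for second-price auctions without a budget. Hu et al. [16] obtain $\tilde O(\sqrt T)$ regret, with problem-dependent factors, for first-price auctions with a linear budget and observed competing bids. We know of no earlier bound for the model of [14] whose leading term is independent of $d$.

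Several of our tools are borrowed. Pacing with an online dual variable follows [10, 11], and the square-root regularizer behind our update goes back to [7]. Saving a factor $\sqrt d$ by making the design independent of the noise is due to Auer [8] and Chu et al. [12]. Updating a design without looking at rewards appears in [21, 22]. Our regression weights adapt those of Zhou and Gu [23], and we use the determinant argument of [1]. Bounding a policy's uncertainty through its suboptimality, phase by phase, is in the spirit of [3, 5].

One of our lower bounds builds on Kleinberg's three-type example for the multi-secretary problem, as presented in [6]. That example concerns a benchmark with hindsight. Our benchmark is itself online, so we add a testing argument.

**Organization.** Section 2 solves the pacing problem when $\theta_*$ is known. Section 3 adds estimation and proves (2). Section 4 gives the lower bounds. Proofs are in the Appendix.

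**Notations.** We write $\beta=B/T$, $z_+=\max(z,0)$ and $\|x\|_M=\sqrt{x^\top Mx}$. The $\sigma$-field $\mathcal F_t$ is generated by the first $t$ triples. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides powers of $\ln(2dT)$.

## 2 Known utilities

We state the pacing rule for arbitrary scores, because Section 3 will run it on optimistic estimates of $\mu$.

**Benchmark analysis.** For a bounded nonnegative function $f$ of the context, define
$$\Gamma(f)=\inf_{\lambda\ge0}\big\{\lambda\beta+\mathbb E[(f(X)-\lambda P)_+]\big\},\qquad U=T\cdot\Gamma(\mu).$$
If $f$ is random, the expectation is over a fresh pair $(X,P)$ only. The functional $\Gamma$ is nondecreasing in $f$.

**Lemma 1.** *Let $I$ be a fixed interval of rounds and let $f$ be determined by the rounds before $I$. If the random variables $y_t\in\{0,1\}$ satisfy $\sum_{t\in I}y_tp_t\le|I|\beta$ almost surely, then $\mathbb E[\sum_{t\in I}y_tf(x_t)]\le|I|\cdot\mathbb E[\Gamma(f)]$. In particular, $\mathrm{OPT}\le U$.*

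**Specification of the algorithm.** Consider a block of $n$ consecutive rounds, renumbered $i=1,\dots,n$. Fix $\kappa>0$ and suppose that a score $u_i\in[0,\kappa/2]$ is available before each bid. Set
$$S_i=i\beta-\sum_{j<i}c_j,\qquad\lambda_i=\frac{\kappa\, i\beta}{S_i^2},\qquad b_i=\min(1,u_i/\lambda_i).\tag{3}$$
Here $S_i$ is the balance of an account that receives $\beta$ per round, and $\lambda_i$ minimizes $\lambda S_i-2\sqrt{\kappa i\beta\lambda}$. Auction $i$ is won exactly when $\lambda_ip_i\le u_i$.

**Regret analysis.** The account is never overdrawn, and the cost of uneven spending is controlled by the multipliers themselves.

**Lemma 2.** *For any scores and prices, and any $m\le n$, rule (3) is well defined and satisfies*
$$\sum_{i\le m}c_i\le m\beta,\qquad\sum_{i\le m}\lambda_i(\beta-c_i)\le3\sum_{i\le m}\sqrt{\kappa\lambda_i\beta/i}.$$

The multipliers are in turn controlled by the scores of the auctions won. This is why no reserve price or lower bound on $\beta$ is needed.

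**Lemma 3.** *Let $\gamma,Z\ge0$ be constants such that $\mathbb E[\sum_{i\le m}a_iu_i]\le\gamma m+Z$ for all $m\le n$. Then*
$$\mathbb E\Big[\sum_{i\le n}\lambda_i(\beta-c_i)\Big]\le9\sqrt{\kappa\gamma n}+Z/4+20\kappa\ln(en).$$

**Theorem 1.** *Rule (3) with $n=T$, $\kappa=2$ and $u_t=\mu(x_t)$ has regret at most $13\sqrt U+40\ln(eT)$.*

## 3 Unknown utilities

The multiplier depends on past bids. If those bids depend on observed utilities, then so does the set of auctions won, and the independence required in [8, 12] is lost. We therefore freeze the estimate of $\mu$ during each phase, while a bonus that ignores utilities keeps exploring.

### 3.1 Preliminary work

Let $K=\lfloor\log_2T\rfloor$. For $k=0,\dots,K$, phase $k$ is $I_k=\{t\le T:2^k\le t<2^{k+1}\}$, and $N_k=|I_k|$. Put $\alpha=1+\sqrt{6\ln(2T)}$.

Phase $k$ starts with an upper estimate $g_k$ of $\mu$, where $g_0\equiv1$. For $t\in I_k$, define
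$$M_t=\frac1d\,\mathrm{Id}+\sum_{j\in I_k,\,j<t}\frac{a_jx_jx_j^\top}{\sigma_j^2},\qquad\sigma_t^2=\max\Big(g_k(x_t),\ \alpha\|x_t\|_{M_t^{-1}},\ \frac1T\Big).$$
Let $\bar M_k$ be the same matrix with the sum taken over all of $I_k$. When the phase ends, set
$$\hat\theta_k=\bar M_k^{-1}\sum_{j\in I_k}\frac{a_jv_jx_j}{\sigma_j^2},\qquad g_{k+1}(x)=\min\Big(1,\big(x^\top\hat\theta_k+\alpha\|x\|_{\bar M_k^{-1}}\big)_+\Big).$$
The current and final widths are
$$w_t(x)=\min(1,\alpha\|x\|_{M_t^{-1}}),\qquad\bar w_k(x)=\min(1,\alpha\|x\|_{\bar M_k^{-1}}),$$
with $\bar w_{-1}\equiv1$. Note that $\bar w_k\le w_t$ for $t\in I_k$.

**Lemma 4.** *Consider a deterministic algorithm whose bids do not use the utilities observed in the current phase. The event*
$$\mathcal E=\{\mu(x_t)\le g_k(x_t)\le\mu(x_t)+2\bar w_{k-1}(x_t)\ \text{ for all }k\text{ and all }t\in I_k\}$$
*has probability at least $1-1/T$.*

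### 3.2 General case

**Specification of the algorithm.** Restart rule (3) at the beginning of each phase, with $\kappa=26$ and scores
$$u_t=g_k(x_t)+12\,w_t(x_t),\qquad t\in I_k.\tag{4}$$
The only inputs are $B$, $T$ and $d$. Rank-one updates of $M_t^{-1}$ take $O(d^2)$ operations. Lemma 2 gives $\tau^*=T+1$, and Lemma 4 applies.

**Regret analysis.** A small relative error in the score matters only when the auction is nearly tied. We measure the weight of such auctions by
$$\omega(\varepsilon)=\sup_{\lambda>0}\mathbb E\big[\mu(X)\,\mathbb 1_{\mu(X)<\lambda P\le(1+\varepsilon)\mu(X)}\big].$$
Fix $\varepsilon\in(0,1]$, which appears only in the analysis. For $k=-1,\dots,K$, let $\eta_k=\frac1{16}\min(1,2^{(K-k)/3}\varepsilon)$. The excess widths are
$$h_t=(w_t-\eta_k\mu)_+\quad(t\in I_k),\qquad\bar h_k=(\bar w_k-\eta_k\mu)_+.$$
In sums over $t$, the index $k$ denotes the phase containing $t$. Define
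$$\begin{aligned}
\Delta&=U-\mathbb E\Big[\sum_ta_t\mu(x_t)\Big],&G&=\sum_{k=0}^KN_k\big(\mathbb E[\Gamma(\mu+12\bar h_k)]-\Gamma(\mu)\big),\\
H&=\mathbb E\Big[\sum_ta_th_t(x_t)\Big],&\bar H&=\mathbb E\Big[\sum_ta_t\bar h_{k-1}(x_t)\Big].
\end{aligned}$$
All four are nonnegative, and $R_{B,T}\le\Delta$. The quantity $G$ measures how much the remaining uncertainty can inflate the benchmark. A determinant argument bounds $H$.

**Lemma 5.** *We have $H\le\bar H/16+W+2$, where $W=8\alpha^2d\ln(1+dT^2)\sum_{k=0}^K1/\eta_k$.*

That argument does not apply to $\bar H$, because the algorithm may buy impressions unlike those it bought one phase earlier. We use the budget constraint instead.

**Lemma 6.** *We have $12\bar H\le\Delta+2G+12$.*

Finally, the bonus in (4) makes the algorithm compete with the inflated benchmark, which bounds $G$ together with $\Delta$.

**Lemma 7.** *We have*
$$\Delta+G\le\tfrac54(2\bar H+12H)+\mathbb E\Big[\sum_t\lambda_t(\beta-c_t)\Big]+150\,\varepsilon\min(U,T\omega(\varepsilon))+13.$$

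Substituting Lemmas 3, 5 and 6 into Lemma 7 leaves $\Delta+G$ on the right with coefficient $3/4$. This gives the main result.

**Theorem 2.** *Under Assumption 1, for all $B$, $T$ and $d$, bidding according to (3) and (4) gives*
$$R_{B,T}=O\Big(\sqrt{\mathrm{OPT}}+\inf_{0<\varepsilon\le1}\Big\{\frac D\varepsilon+\varepsilon\min\big(\mathrm{OPT},\,T\omega(\varepsilon)\big)\Big\}+D\ln(2T)\Big).$$
*In particular, (2) holds.*

The dimension-free leading term needs much less than condition (d). Suppose $\nu$ is fixed and $\omega(\varepsilon)\le L\varepsilon^q$ for some $L,q>0$. Taking $\varepsilon=T^{-1/(2+q)}$ shows that $\limsup_TR_{B,T}/\sqrt T$ is at most a universal constant. This covers, for example, prices on a discrete grid when $\mu(X)$ has a bounded density given $P$.

## 4 Lower bounds

Let $\mathcal V(d,\bar L)$ consist of the distributions that satisfy Assumption 1, condition (d), $P\ge1/4$ and $\mu(X)\ge1/4$. They satisfy (b) and (c) with universal constants, and $\mathrm{OPT}\le4B$. Let $R^*$ be the minimax regret over this class. Algorithms may be randomized and may know $\bar L$.

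**Benchmark analysis.** We compare both the learner and the online oracle with a Lagrangian bound. Let $y_t=a_t\mathbb 1_{t<\tau^*}$. For $\lambda\ge0$, put
$$\Phi(\lambda)=\lambda B+T\,\mathbb E[(\mu(X)-\lambda P)_+],\qquad\ell_t=(\mu(x_t)-\lambda p_t)_+-y_t(\mu(x_t)-\lambda p_t)\ge0.$$

**Lemma 8.** *(i) Every algorithm has expected reward at most $\Phi(\lambda)-\mathbb E[\sum_{t\le T}\ell_t]$.*

*(ii) Suppose $P\ge1/4$, and run any non-anticipating strategy for $T$ rounds, ignoring the budget. Then*
$$\mathrm{OPT}\ge\mathbb E\Big[\sum_{t\le T}a_tv_t\Big]-1-4\,\mathbb E\Big[\Big(\sum_{t\le T}c_t-B\Big)_+\Big].$$

**Regret analysis.** For the rest of this section, $C_0$ is a sufficiently large universal constant, and we assume
$$\bar L\ge C_0,\qquad\max(d,C_0)\le B\le T/4.$$
Put $Q=\min\{\sqrt{dB},(\bar Ld^2T)^{1/3}\}$. The first construction isolates the cost of pacing, and the second the cost of estimation.

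**Lemma 9.** *We have $R^*\ge c_1\sqrt B$ for a universal $c_1>0$, even if $\theta_*$ is known.*

**Lemma 10.** *We have $R^*\ge Q/384-5\sqrt B$.*

**Theorem 3.** *There is a universal $c>0$ such that*
$$c\,(\sqrt B+Q)\le R^*\le O(\sqrt B)+\tilde O(Q).$$

In particular, fix $\beta\le1/4$ and $\bar L\ge C_0$. Then $R^*=\Theta(\sqrt T)$ for $d\le T^{1/4}/\ln^2T$, by (2) and Lemma 9. For $T^{1/4}\le d\le B$, we have $R^*=\tilde\Theta(d^{2/3}T^{1/3})$.

## 5 Concluding remark

When prices are dispersed, the $\sqrt T$ term in the regret is the cost of pacing, and learning the utilities costs only $\tilde O(d^{2/3}T^{1/3})$. Our bounds on the second cost differ by logarithmic factors, and we have not optimized the universal constants. It would be interesting to know whether the exact leading constant is the same with and without knowledge of $\theta_*$. The question in [14] about sparse high-dimensional contexts is not addressed here.

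# Appendix

## A Proof of Lemma 1

For every $\lambda\ge0$,
$$\sum_{t\in I}y_tf(x_t)\le\lambda|I|\beta+\sum_{t\in I}(f(x_t)-\lambda p_t)_+.$$
Take the expectation given the rounds before $I$, then the infimum over rational $\lambda$, then the full expectation.

For the last claim, let $y_t=a_t\mathbb 1_{t<\tau^*}$ for any non-anticipating strategy. This variable is determined by the past, the strategy's random seed and $(x_t,p_t)$. Assumption 1 therefore gives
$$\mathbb E[y_tv_t]=\mathbb E[y_t\mu(x_t)].\tag{5}$$
Apply the first claim with $f=\mu$ and $I=\{1,\dots,T\}$. ∎

## B Proof of Lemma 2

We show by induction that $\beta\sqrt i\le S_i\le\beta i$. The upper bound is immediate, and $S_1=\beta$. If both bounds hold at $i$, then
$$c_i\le b_i\le S_i^2/(2i\beta)\le S_i/2.$$
The map $s\mapsto s-s^2/(2i\beta)$ increases on $[0,i\beta]$, so
$$S_{i+1}\ge\beta\sqrt i-\beta/2+\beta\ge\beta\sqrt{i+1}.$$
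This completes the induction and shows that $\lambda_i\beta\le\kappa$. The inequality $c_m\le S_m$ is the first claim.

Let $q_i=\beta-c_i=S_{i+1}-S_i$. We have the identity
$$\lambda_iq_i=\kappa i\beta\Big(\frac1{S_i}-\frac1{S_{i+1}}\Big)+\frac{\lambda_iq_i^2}{S_{i+1}}.$$
By summation by parts, the first terms add up to at most $\kappa\sum_{i\le m}\beta/S_i$.

The second term is at most $\kappa|q_i|/S_i$. Indeed, if $q_i\ge0$, then $\lambda_iq_i\le\kappa$ and $S_{i+1}\ge S_i$. If $q_i<0$, then $\lambda_i|q_i|\le\lambda_ic_i\le\kappa/2$ and $S_{i+1}\ge S_i/2$.

Now $|q_i|\le2\beta-q_i$, and $\sum_{i\le m}q_i/S_i\ge\ln(S_{m+1}/S_1)\ge0$. Hence
$$\sum_{i\le m}\lambda_iq_i\le3\sum_{i\le m}\frac{\kappa\beta}{S_i}=3\sum_{i\le m}\sqrt{\kappa\lambda_i\beta/i}.\qquad∎$$

## C Proof of Lemma 3

For every $\xi>0$,
$$3\sqrt{\kappa\lambda_i\beta/i}\le\xi\lambda_i\beta+\frac{9\kappa}{4\xi i}.\tag{6}$$
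Let $Y_m=\sum_{i\le m}\lambda_i\beta$. Combining Lemma 2, inequality (6) with $\xi=1/2$, and $\lambda_ic_i\le a_iu_i$ gives
$$\mathbb E[Y_m]\le2\gamma m+2Z+9\kappa\ln(en).$$
Now take $\xi_i=\min(1/8,\sqrt{\kappa/(\gamma i)})$, read as $1/8$ if $\gamma=0$, and put $\xi_{n+1}=0$. These weights are nonincreasing, so
$$\sum_{i\le n}\xi_i\,\mathbb E[\lambda_i\beta]=\sum_{m\le n}(\xi_m-\xi_{m+1})\,\mathbb E[Y_m]\le2\gamma\sum_{i\le n}\xi_i+\frac{2Z+9\kappa\ln(en)}8.$$
Moreover,
$$2\gamma\sum_{i\le n}\xi_i\le4\sqrt{\kappa\gamma n},\qquad\sum_{i\le n}\frac{9\kappa}{4\xi_ii}\le18\kappa\ln(en)+\frac92\sqrt{\kappa\gamma n}.$$
Lemma 2 and (6) with $\xi=\xi_i$ give the result. ∎

## D Proof of Theorem 1

By Lemma 2, $\tau^*=T+1$. The auction is won exactly when $\lambda_tp_t\le\mu(x_t)$, so
$$a_t\mu(x_t)=(\mu(x_t)-\lambda_tp_t)_++\lambda_t\beta-\lambda_t(\beta-c_t).$$
Since $\lambda_t$ is $\mathcal F_{t-1}$-measurable, the first two terms on the right have total expectation at least $\Gamma(\mu)$. By (5) and Lemma 1, $R_{B,T}\le\mathbb E[\sum_t\lambda_t(\beta-c_t)]$. Lemmas 1 and 2 show that Lemma 3 applies with $\gamma=\Gamma(\mu)$ and $Z=0$. ∎

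## E Proof of Lemma 4

Let $\mathcal E_k$ be the event that the stated inequalities hold throughout phase $k$. The event $\mathcal E_0$ is certain. It suffices to prove $\mathbb P[\mathcal E_k\cap\mathcal E_{k+1}^c]\le N_{k+1}/T^2$ for $k<K$, and then to sum over the first phase that fails.

Condition on all the pairs $(x_j,p_j)_{j\le T}$ and on the utilities of the rounds before phase $k$. This determines $\mathcal E_k$ and all bids, wins, weights and matrices of phase $k$. By Assumption 1, the errors $\zeta_j=v_j-\mu(x_j)$, $j\in I_k$, are conditionally independent and centered. They satisfy $|\zeta_j|\le1$. On $\mathcal E_k$, their variances are at most $\mu(x_j)\le\sigma_j^2$.

Fix $t\in I_{k+1}$ and put $\rho=\|x_t\|_{\bar M_k^{-1}}$. We may assume $\rho>0$, since otherwise $g_{k+1}(x_t)=\mu(x_t)=0$. We have
$$x_t^\top(\hat\theta_k-\theta_*)=\sum_{j\in I_k}\gamma_j\zeta_j-\frac1dx_t^\top\bar M_k^{-1}\theta_*,\qquad\gamma_j=\frac{a_j\,x_t^\top\bar M_k^{-1}x_j}{\sigma_j^2}.$$
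The last term is at most $\rho$ in absolute value, because $\bar M_k^{-1}\preceq d\cdot\mathrm{Id}$ and $\|\theta_*\|_2\le\sqrt d$. The definitions of $\sigma_j$ and $\bar M_k$ give
$$|\gamma_j|\le\frac{\rho\,\|x_j\|_{M_j^{-1}}}{\sigma_j^2}\le\frac\rho\alpha,\qquad\sum_{j\in I_k}\gamma_j^2\sigma_j^2\le\rho^2.$$

Bernstein's inequality states that a sum of independent centered variables, each bounded by $b$ and with total variance at most $v$, exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2v+2bz/3))$. Take $z=(\alpha-1)\rho$. On $\mathcal E_k$, the conditional probability that $|x_t^\top(\hat\theta_k-\theta_*)|>\alpha\rho$ is then at most
$$2\exp(-3(\alpha-1)^2/8)\le T^{-2}.$$
Outside this event,
$$\mu(x_t)\le g_{k+1}(x_t)\le\min(1,\mu(x_t)+2\alpha\rho)\le\mu(x_t)+2\bar w_k(x_t).$$
A union bound over $t\in I_{k+1}$ finishes the proof. ∎

## F Proof of Lemma 5

Fix $t\in I_k$ and evaluate all functions at $x_t$. Put $\rho_t=\|x_t\|_{M_t^{-1}}$ and $z_t=\min(1,\rho_t^2/\sigma_t^2)$. We first check that
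$$w_t^2\le\alpha^2z_t\max(g_k,w_t,1/T).\tag{7}$$

- If $z_t=1$, this follows from $w_t\le1\le\alpha$.
- If $z_t<1$ and $\alpha\rho_t\le1$, it is an equality.
- If $z_t<1$ and $\alpha\rho_t>1$, then $\sigma_t^2=\alpha\rho_t$, so $\alpha^2z_t=\alpha\rho_t>1=w_t$.

Next we claim that, on $\mathcal E$,
$$h_t\le\eta_k\bar h_{k-1}+1/T+4\alpha^2z_t/\eta_k.\tag{8}$$
This is immediate if $w_t\le\eta_k\max(\mu,\bar h_{k-1},1/T)$. Otherwise,
$$g_k\le\mu+2\bar w_{k-1}\le2\mu+2\bar h_{k-1}\le4w_t/\eta_k.$$
The maximum in (7) is then at most $4w_t/\eta_k$, so $h_t\le w_t\le4\alpha^2z_t/\eta_k$. This proves (8).

Round $t$ multiplies the determinant of the design matrix by $1+a_t\rho_t^2/\sigma_t^2$. Also, $\operatorname{tr}\bar M_k\le1+dT^2$. Using $\min(1,z)\le2\ln(1+z)$ and the AM–GM inequality, we get
$$\sum_{t\in I_k}a_tz_t\le2\ln\det(d\bar M_k)\le2d\ln(1+dT^2).$$
Multiply (8) by $a_t$, sum, and use $\eta_k\le1/16$. The event $\mathcal E^c$ contributes at most $T\,\mathbb P[\mathcal E^c]\le1$ to $H$. ∎

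## G Proof of Lemma 6

Let $G_k=\mathbb E[\Gamma(\mu+12\bar h_k)]-\Gamma(\mu)$, which lies in $[0,12]$. The function $\bar h_{k-1}$ is determined before phase $k$, and that phase spends at most $N_k\beta$. Applying Lemma 1 to each phase with $f=\mu+12\bar h_{k-1}$ gives
$$U-\Delta+12\bar H\le U+\sum_{k=0}^KN_kG_{k-1}\le U+12+2G.$$
The last step uses $N_0=1$ and $N_k\le2N_{k-1}$ for $k\ge1$. ∎

## H Proof of Lemma 7

Fix $t\in I_k$, evaluate all functions at $x_t$, and put $s_t=2\bar h_{k-1}+12h_t$. Since $\eta_{k-1}\le2\eta_k$, on $\mathcal E$ we have
$$\mu+12h_t\le u_t\le\mu+2\bar w_{k-1}+12w_t\le(1+16\eta_k)\mu+s_t.\tag{9}$$
Define $\psi_t=80\eta_k\,a_t\,\mu\,\mathbb 1_{\mu<\lambda_tp_t\le(1+80\eta_k)\mu}$. We claim that
$$(\mu+12h_t-\lambda_tp_t)_+-a_t(\mu-\lambda_tp_t)\le\tfrac54a_ts_t+\psi_t+13\cdot\mathbb 1_{\mathcal E^c}.\tag{10}$$

**Case 1: $a_t=0$.** The left side is at most $13$. On $\mathcal E$ it vanishes, because $\lambda_tp_t>u_t\ge\mu+12h_t$.

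**Case 2: $a_t=1$.** The left side equals $\max(12h_t,z)$, where $z=\lambda_tp_t-\mu\le u_t-\mu$. It is therefore at most $13$. Now work on $\mathcal E$. We have $12h_t\le s_t$. If $z\le80\eta_k\mu$, then $z\le\psi_t$. Otherwise (9) gives $z\le16\eta_k\mu+s_t\le z/5+s_t$, so $z\le\frac54s_t$. This proves (10).

The multiplier $\lambda_t$ and the function $h_t(\cdot)$ are $\mathcal F_{t-1}$-measurable, and $h_t\ge\bar h_k$ pointwise. Hence, almost surely,
$$\lambda_t\beta+\mathbb E\big[(\mu(x_t)+12h_t(x_t)-\lambda_tp_t)_+\mid\mathcal F_{t-1}\big]\ge\Gamma(\mu+12h_t)\ge\Gamma(\mu+12\bar h_k).$$
Taking expectations, summing over $t$ and using (10), we obtain
$$U+G\le U-\Delta+\mathbb E\Big[\sum_t\lambda_t(\beta-c_t)\Big]+\tfrac54(2\bar H+12H)+\mathbb E\Big[\sum_t\psi_t\Big]+13.$$

It remains to bound the sum of the $\psi_t$. We can drop the indicator and use Lemma 1, or drop $a_t$ and condition on $\mathcal F_{t-1}$. This gives
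$$\mathbb E\Big[\sum_{t\in I_k}\psi_t\Big]\le80\eta_kN_k\min\big(\Gamma(\mu),\,\omega(80\eta_k)\big).$$
The function $\omega$ is nondecreasing. For a positive integer $m$, the intervals $((1+\varepsilon)^i,(1+\varepsilon)^{i+1}]$ with $0\le i<m$ cover $(1,1+m\varepsilon]$, so $\omega(m\varepsilon)\le m\,\omega(\varepsilon)$. With $j=K-k$, we thus have
$$80\eta_k\le5\cdot2^{j/3}\varepsilon,\qquad\omega(80\eta_k)\le6\cdot2^{j/3}\omega(\varepsilon),\qquad N_k\le2^{-j}T.$$
Since $\sum_{j\ge0}2^{-j/3}<5$, we conclude that $\mathbb E[\sum_t\psi_t]\le150\,\varepsilon\min(U,T\omega(\varepsilon))$. ∎

## I Proof of Theorem 2

Let $Z=2\bar H+12H=\mathbb E[\sum_ta_ts_t]$, and let $Z_k$ be the contribution of phase $k$. Lemmas 5 and 6, together with $\Delta\ge0$, give
$$Z\le3\bar H+12W+24\le\tfrac12(\Delta+G)+12W+27.\tag{11}$$

By (9), $u_t\le2\mu(x_t)+s_t+13\cdot\mathbb 1_{\mathcal E^c}$. By Lemma 2, we may apply Lemma 1 to the first $m$ rounds of phase $k$. The expected sum of $a_tu_t$ over these rounds is therefore at most $2m\Gamma(\mu)+Z_k+13N_k/T$. Apply Lemma 3 to each phase. Since $\sum_k\sqrt{N_k}\le(2+\sqrt2)\sqrt T$, we get
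$$\mathbb E\Big[\sum_t\lambda_t(\beta-c_t)\Big]\le222\sqrt U+Z/4+O(\ln^2(2T)).\tag{12}$$

Substituting (12) and then (11) into Lemma 7 gives
$$\Delta+G\le\tfrac34(\Delta+G)+222\sqrt U+150\,\varepsilon\min(U,T\omega(\varepsilon))+18W+O(\ln^2(2T)).$$
We have $\sum_{k=0}^K1/\eta_k\le16(K+1+5/\varepsilon)$, so $W=O(D/\varepsilon+D\ln(2T))$. Since $0\le G<\infty$,
$$\Delta\le888\sqrt U+600\,\varepsilon\min(U,T\omega(\varepsilon))+O\big(D/\varepsilon+D\ln(2T)\big).\tag{13}$$
The algorithm does not depend on $\varepsilon$, so (13) holds for every $\varepsilon\in(0,1]$.

To replace $U$ by $\mathrm{OPT}$, take $\varepsilon=1/2400$ in (13). Using $U-\mathrm{OPT}\le\Delta$ and $888\sqrt U\le U/4+888^2$, we get
$$U\le2\,\mathrm{OPT}+O(D\ln(2T)).$$
Inserting this in (13) proves the first claim.

For (2), the choice $\varepsilon=\min(1,\sqrt{D/\mathrm{OPT}})$ bounds the infimum by $D+2\sqrt{D\cdot\mathrm{OPT}}$. Now suppose the conditional price density is at most $\bar L$. Given $X$, the event defining $\omega(\varepsilon)$ has the form $P\in(y,(1+\varepsilon)y]$. It is impossible if $y\ge1$, and otherwise the interval has length at most $\varepsilon$. Hence $\omega(\varepsilon)\le\bar L\varepsilon$. The choice $\varepsilon=\min(1,(D/(\bar LT))^{1/3})$ then bounds the infimum by $D+2(\bar LD^2T)^{1/3}$. ∎

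## J Proof of Lemma 8

(i) We have $y_t\mu(x_t)=(\mu(x_t)-\lambda p_t)_+-\ell_t+\lambda y_tp_t$. Sum over $t$, and use $\sum_ty_tp_t\le B$ and (5).

(ii) Enforcing the budget removes the win at round $\tau^*$, if $\tau^*\le T$, and all later wins. The later wins cost at most $(\sum_{t\le T}c_t-B)_+$ in total. Each costs at least $1/4$ and yields at most $1$. ∎

## K Proof of Lemma 9

Write $\mathrm{Tri}[a,b]$ for the symmetric triangular law on $[a,b]$. Its density is continuous, with maximum $2/(b-a)$. Set
$$A=500,\qquad\delta=A^{-4},\qquad\bar p=1-\delta,\qquad n=B/\bar p,\qquad s=A\sqrt n.$$
Then $n\le T/3$. For $C_0$ large enough, $s\le n/8$ and $1/\delta\le\bar L$.

Only the first coordinate is used, with $\theta_*=1$ and $V=X$. Under $\nu_\pm$, the context equals $1$ with probability $(n\pm2s)/T$, equals $1/2$ with probability $s/T$, and equals $1/4$ otherwise. Independently, $P\sim\mathrm{Tri}[1-2\delta,1]$, which has mean $\bar p$. Both laws belong to $\mathcal V(d,\bar L)$.

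Take $\lambda_+=1$ and $\lambda_-=1/(4-8\delta)$. We first prove that, under $\nu_\pm$,
$$\Phi(\lambda_\pm)-\mathrm{OPT}\le2+64\sqrt n/A^3.\tag{14}$$
We need two estimates. A binomial variable $N$ with mean at most $2n$ has fourth central moment at most $12n^2+2n\le14n^2$. Hence
$$\mathbb E[(|N-\mathbb EN|-s)_+]\le14n^2/s^3=14\sqrt n/A^3.\tag{15}$$
Also, $\sum_tc_t-B=\sum_ta_t(p_t-\bar p)+\bar p(\sum_ta_t-n)$. If the wins depend only on the contexts and $\mathbb E[\sum_ta_t]\le2n$, it follows that
$$\mathbb E\Big[\Big(\sum_tc_t-B\Big)_+\Big]\le\delta\sqrt{2n}+\mathbb E\Big[\Big(\sum_ta_t-n\Big)_+\Big].\tag{16}$$
The two strategies below bid $1$ to win and $0$ to lose.

**Case 1: $\nu_+$.** Here $\Phi(\lambda_+)=n+2s\delta$. Win only the first $\lfloor n\rfloor$ auctions with context $1$. If $N$ counts the rounds with that context, the reward is at least $n-1-(n-N)_+$. Lemma 8(ii), (15) and (16) give
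$$\mathrm{OPT}\ge n-2-14\sqrt n/A^3-6\delta\sqrt n,$$
which implies (14).

**Case 2: $\nu_-$.** Here $\lambda_-P\in[1/4,3/10]$ and $\lambda_-\bar p\le1/4+\delta$, so
$$\Phi(\lambda_-)=n-3s/2+\lambda_-\bar ps\le n-5s/4+\delta s.$$
Lose the first $T-\lfloor n\rfloor$ auctions with context $1/4$, and win all others. The number of wins is $\max(\lfloor n\rfloor,N)$, where $N$ now counts the contexts in $\{1,1/2\}$ and has mean $n-s$. The expected reward is at least
$$\tfrac14\lfloor n\rfloor+\tfrac34(n-2s)+\tfrac14s\ge n-5s/4-1.$$
Lemma 8(ii), (15) and (16) give
$$\mathrm{OPT}\ge n-5s/4-2-56\sqrt n/A^3-6\delta\sqrt n,$$
which again implies (14).

Now consider any algorithm. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(\nu_+\|\nu_-)\le(4s/T)^2(2T/n+2)\le48A^2/T.$$
Let $t\le\lceil T/(96A^2)\rceil$. By Pinsker's inequality, the two laws of the first $t-1$ triples are within total variation $1/2$. Therefore
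$$\mathbb P_+[y_t=1\mid x_t=1/2]+\mathbb P_-[y_t=0\mid x_t=1/2]\ge1/2.$$
Each of these two decisions incurs $\ell_t\ge1/5$ for the corresponding multiplier. The two expected total losses thus add up to at least
$$\frac T{96A^2}\cdot\frac sT\cdot\frac1{10}=\frac{\sqrt n}{960A}.$$
By Lemma 8(i) and (14), the regret under one of the two laws is at least
$$\frac{\sqrt n}{1920A}-\frac{64\sqrt n}{A^3}-2\ge\frac{\sqrt B}{3840A}-2.$$
This is at least $c_1\sqrt B$ when $C_0$ is large enough. ∎

## L Proof of Lemma 10

The claim is trivial for $d=1$, since $R^*\ge0$. For $d\ge2$, set
$$m=d-1,\qquad n=\min\big(B,\,(\bar LT/32)^{2/3}m^{1/3}\big),\qquad\epsilon=\tfrac18\sqrt{m/n}.$$
For $C_0\ge32$ we have $n\ge m$, so $\epsilon\le1/8$. Let $e_1,\dots,e_d$ be the standard basis. For $\xi\in\{-1,1\}^m$, take $\theta_*=(\epsilon\xi,1)$. There are three kinds of rounds, and $X$ and $P$ are independent within each kind.

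| Kind | Probability | Context | Price |
|---|---|---|---|
| filler | $(2B-n/2)/T$ | $e_d$ | $\mathrm{Tri}[1/4,3/4]$ |
| cheap | $n/T$ | uniform on $\{e_d/2\pm e_i:i\le m\}$ | $\mathrm{Tri}[(1-\epsilon)/2,(1+\epsilon)/2]$ |
| expensive | the remainder | uniform on the same set | $\mathrm{Tri}[3/4,1]$ |

Given $(X,P)$, the utility is Bernoulli with mean $\mu(X)$. Filler rounds have probability at most $1/2$, so the conditional price density is at most $\max(8,4n/(T\epsilon))\le\bar L$. All these laws belong to $\mathcal V(d,\bar L)$.

Take $\lambda=1$. Bidding $\mu(x_t)$ wins exactly the filler rounds and the cheap rounds with $\mu(x_t)>1/2$. Its total cost has mean $(B-n/4)+n/4=B$ and variance at most $B$. Its expected reward is therefore $\Phi(1)$, and Lemma 8(ii) gives $\mathrm{OPT}\ge\Phi(1)-5\sqrt B$.

Fix an algorithm, and let $\Lambda$ be the average over $\xi$ of $\mathbb E_\xi[\sum_t\ell_t]$. We claim that $\Lambda\ge n\epsilon/8$. We may assume $\Lambda\le n/8$, since otherwise the claim holds.

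Let $J_i$ count the rounds with $y_t=1$ and $x_t=e_d/2\pm e_i$. An expensive round with $y_t=1$ incurs $\ell_t\ge1/8$. Hence the average over $\xi$ of $\sum_i\mathbb E_\xi[J_i]$ is at most $n+8\Lambda\le2n$.

Consider the record formed by the random seed and $(x_t,p_t,y_t,y_tv_t)_{t\le T}$. Each $y_t$ is a function of the earlier record and $(x_t,p_t)$, and the law of $(x_t,p_t)$ does not depend on $\xi$. Let $\xi^i$ be $\xi$ with its $i$-th sign reversed. By the chain rule, the divergence between the laws of the record under $\xi$ and $\xi^i$ is
$$\mathbb E_\xi[J_i]\cdot2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2\,\mathbb E_\xi[J_i].$$
Let $\mathrm{TV}(\xi,i)$ be the total variation distance between these laws. By Pinsker's and Jensen's inequalities, its average over $\xi$ and $i$ is at most $4\epsilon\sqrt{n/m}=1/2$.

Condition on round $t$ being cheap, with a given context $e_d/2\pm e_i$. This event is independent of the past. The sign of $\mu(x_t)-p_t$ is opposite under $\xi$ and $\xi^i$, and the wrong value of $y_t$ incurs $\ell_t\ge\epsilon/2$. The two conditional error probabilities add up to at least $1-\mathrm{TV}(\xi,i)$. The average error probability in a cheap round is therefore at least $1/4$.

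There are $n$ cheap rounds in expectation, so $\Lambda\ge n\epsilon/8=\sqrt{mn}/64$, as claimed. Since $m\ge d/2$, we have $\sqrt{mn}\ge Q/6$. Lemma 8(i) now gives $R^*\ge Q/384-5\sqrt B$. ∎

## M Proof of Theorem 3

Lemma 9 gives $\sqrt B\le R^*/c_1$. Lemma 10 then gives $Q\le384(1+5/c_1)R^*$. Adding the two inequalities proves the lower bound. The upper bound follows from (2), since $\mathrm{OPT}\le4B$ on $\mathcal V(d,\bar L)$ and $d\le Q$. ∎
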